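# PARTIAL CONJUGATES OF POLYHEDRAL FUNCTIONS: HOW MANY PIECES?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Partial conjugation preserves the two parents of a saddle function, up to signs and order. Fix the number $n$ of variables, and suppose each parent is defined by at most $N$ linear inequalities. It is shown that a partial conjugate can require on the order of $N^{\lfloor (n+2)/3\rfloor}$ biaffine pieces, and never requires more than $O(N^{0.356(n+2)})$. For $n=10$ the worst-case exponent is exactly $4$. With $k$ concave and $l$ convex variables, the elementary bound $O(N^{\min\{k,l\}+1})$ is attained if and only if $\max\{k,l\}>2\min\{k,l\}$. The principal tool is a new bound on face numbers: for fixed $d$, a $d$-polytope with at most $N$ vertices and at most $N$ facets has $O(N^{0.356(d+1)})$ faces. The coefficient $0.356$ replaces the $1/2$ of the upper bound theorem and cannot be lowered below $1/3$.

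*Key words and phrases.* Convex analysis, partial conjugacy, polyhedral saddle functions, face numbers, intricate polytopes, crossing numbers.

**Introduction.** McLinden [10] placed the conjugacies of Fenchel and Rockafellar in a single family, the partial conjugacy correspondences among saddle functions. His Theorem 5 shows that all partial conjugates of a given function come from the same pair $f,f^*$ of convex functions. These results are qualitative, and we ask how far they can be strengthened quantitatively. If $f$ and $f^*$ both have short polyhedral descriptions, how many pieces can a partial conjugate have?

The pieces of $f$ and $f^*$ correspond to the facets and vertices of a polytope, and those of a partial conjugate correspond to its intermediate faces. One is thus led to count the faces of a $d$-polytope with at most $N$ vertices and at most $N$ facets. This problem was studied by Avis, Bremner and Seidel [2] and is listed as open by Erickson [5]. Joins of polygons give the known lower bound of order $N^{\lfloor(d+1)/3\rfloor}$. For $d=4$ a theorem of Edelsbrunner and Sharir [4] gives the upper bound $O(N^{4/3})$. For general $d$, the best published upper bound known to us is McMullen's $O(N^{\lfloor d/2\rfloor})$ [11], which uses only one of the two hypotheses. The computation of partial conjugates in two variables is treated in [6].

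We lower the exponent to $0.356(d+1)$, an improvement for every $d\ge6$. As $d$ grows, this removes more than six sevenths of the gap between the two exponents. For $d=11$ we close the gap. We do not decide whether the correct coefficient in general is $1/3$.

The proof estimates a number of crossings in two ways, as in Székely's approach to incidences [15]. The lower estimate is the usual random-sampling consequence (see [3], [8]) of the Grünbaum–Kalai–Sarkaria inequality, which is due to Adiprasito [1]. We include a proof of the linear case of that inequality. It uses differentiation in characteristic two, an idea of Papadakis and Petrotou [13]; see [12] for recent topological extensions. The new steps are an upper estimate, obtained by applying the same inequality to the polar of a fiber product, and the way the two estimates are combined.

**Results and discussion.** Terminology follows [14] for convex analysis and [7], [9] for polytopes. Let $M$ be a closed proper concave-convex function on $(U\times X)\times(V\times Y)$, where all four spaces are finite-dimensional. By [10, Theorem 1], the function

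$$H(z,y,w,x)=\sup_v\inf_u\{\langle u,z\rangle+\langle v,w\rangle-M(u,x,v,y)\}$$

determines an equivalence class $[H]$ of closed proper concave-convex functions, the *partial conjugate* of $[M]$. It has $k=\dim U+\dim Y$ concave variables and $l=\dim V+\dim X$ convex variables.

The convex and concave *parents* of a closed proper class $[K]$ are

$$f_K(x,w)=\sup_v\{\langle v,w\rangle-K(x,v)\},\qquad g_K(s,v)=\inf_x\{\langle x,s\rangle-K(x,v)\}.$$

They satisfy $g_K(s,v)=-f_K^*(-s,v)$. Call $[K]$ *polyhedral of size at most $N$* if each of $\operatorname{epi}f_K$ and $\operatorname{epi}f_K^*$ is an intersection of at most $N$ closed halfspaces. According to [10, Theorem 5],

$$f_H(z,y,v,s)=-g_M(z,-s,v,y),\qquad g_H(u,t,w,x)=-f_M(u,x,w,-t).$$

Hence partial conjugation preserves size.

By linear programming duality, all members of a polyhedral class $[K]$ are finite and agree on $\operatorname{dom}K$. The *number of pieces* of $[K]$ is the least number of polyhedra, with union $\operatorname{dom}K$, on each of which $K$ agrees with a biaffine function. Let $\Pi_{k,l}(N)$ be the greatest number of pieces of a partial conjugate, with $k$ concave and $l$ convex variables, of a polyhedral class of size at most $N$. Throughout, we put

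$$n=k+l\ge1,\qquad r=\min\{k,l\}+1,\qquad e=\min\{r,\lfloor(n+2)/3\rfloor\},$$

$$\gamma=\frac1{2+2\ln(3/2)}=0.35575\ldots.$$

The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on the dimensions and on $\varepsilon$, if present.

**THEOREM 1.** *For fixed $k,l$, every $\varepsilon>0$ and all sufficiently large $N$,*

$$N^e\lesssim\Pi_{k,l}(N)\lesssim\min\{N^r,\ N^{\gamma(n+2)+\varepsilon}\}.$$

*The lower bound is realized by partial conjugates of purely convex functions.*

The bound $N^r$ is elementary. The next theorem says exactly when it is attained.

**THEOREM 2.** *If $n+2\ge3r$, then $\Pi_{k,l}(N)$ has order $N^r$. If $n+2<3r$, then*

$$\Pi_{k,l}(N)\lesssim N^{\,r-(3r-n-2)/(r+1)}.$$

The condition $n+2\ge 3r$ is the same as $\max\{k,l\}>2\min\{k,l\}$. Only the middle third of the splittings therefore remains in question. In ten variables we can settle these as well.

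**THEOREM 3.** *If $k+l=10$, then $\Pi_{k,l}(N)=N^{e+o(1)}$ as $N\to\infty$.*

EXAMPLE 1 (*Fenchel's correspondence*). If $k=0$, then $r=1$, and the number of pieces is at most linear in the size. Theorem 1 shows that no linear bound holds when $k,l\ge1$ and $n\ge4$.

EXAMPLE 2 (*Ten variables*). For $k=0,1,\dots,10$ and $l=10-k$, the exact exponents are

$$1,\ 2,\ 3,\ 4,\ 4,\ 4,\ 4,\ 4,\ 3,\ 2,\ 1.$$

For the three middle splittings the upper bound theorem gives only $5$.

EXAMPLE 3 (*Many variables*). For $k=l=50$ the exponent lies between $34$ and $36.29$. The upper bound theorem gives $50$.

The nonelementary upper bounds follow from two results on arbitrary convex polytopes.

**THEOREM 4.** *Let $P$ be a $d$-polytope with $p$ vertices and $q$ facets, and let $1\le t\le d$. The number $\varphi$ of its $(t-1)$-dimensional faces satisfies*

$$\varphi^{\,t+1}\lesssim p^{\,t(t-1)}q^{\,d+1-t}.$$

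**THEOREM 5.** *For fixed $d$ and $\varepsilon>0$, a $d$-polytope with $p$ vertices and $q$ facets has*

$$O\big((pq)^{\gamma(d+1)/2+\varepsilon}\big)$$

*faces. For $d=11$ it has $O((pq)^{2+\varepsilon})$ faces.*

The join of four polygons shows that the exponent $2$ in the last assertion cannot be lowered.

**Proofs.** We first reduce Theorems 1–3 to Theorems 4 and 5.

LEMMA 1. *Let $[K]$ be a polyhedral class of size at most $N$ on $R^k\times R^l$. There is an $(n+1)$-polytope $P$, with at most $N+n+1$ vertices and at most $N+n+1$ facets, such that $[K]$ has no more pieces than $P$ has faces of dimension at most $r-1$.*

PROOF. Write $f=f_K$. The function $(v,x)\mapsto-K(x,v)$ has convex parent $f^*$, with its arguments reordered. We may therefore assume $k\le l$. On $\operatorname{dom}K$,

$$K(x,v)=\max\{\langle v,w\rangle-\alpha\mid (x,w,\alpha)\in\operatorname{epi}f\}.\tag{1}$$

For a nonempty face $G$ of $\operatorname{epi}f$, let $A_G$ be its projection on $R^k$. Let $B_G$ be the set of $v$ for which there is an $s$ such that $\langle s,x\rangle+\langle v,w\rangle-\alpha$ attains its maximum over $\operatorname{epi}f$ at every point of $G$. Both sets are polyhedra.

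Choose an affine map $x\mapsto(x,w_G(x),\alpha_G(x))$ from $\operatorname{aff}A_G$ into $\operatorname{aff}G$. For $x\in A_G$ and $(s,v)$ as above, the maximum in (1) is $f^*(s,v)-\langle s,x\rangle$. The maximized functional equals $f^*(s,v)$ on all of $\operatorname{aff}G$, so

$$K(x,v)=\langle v,w_G(x)\rangle-\alpha_G(x)\quad\text{on }A_G\times B_G.\tag{2}$$

Let $j$ be the dimension of the lineality space of $\operatorname{epi}f$. Given $(x,v)\in\operatorname{dom}K$, choose a solution of (1) in a minimal face of the fiber of $\operatorname{epi}f$ over $x$. Let $G$ be the face of $\operatorname{epi}f$ containing this solution in its relative interior. A Lagrange multiplier $s$ shows that $(x,v)\in A_G\times B_G$. The intersection of $G$ with the fiber is the chosen minimal face. Its dimension is at most $j$ and at least $\dim G-k$. Thus the sets $A_G\times B_G$ with $\dim G\le k+j$ cover $\operatorname{dom}K$.

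Let $C\subset R^{n+2}$ be the closed cone generated by $\{1\}\times\operatorname{epi}f$. Up to signs and the order of coordinates, its dual cone arises in the same way from $f^*$. Both cones are intersections of at most $N+1$ halfspaces. Modulo its lineality space, $C$ is therefore the cone over a polytope of dimension between $1$ and $n+1$, with at most $N+1$ vertices and at most $N+1$ facets. Distinct faces $G$ give distinct faces of this polytope, of dimension $\dim G-j$. Taking at most $n$ successive pyramids produces $P$. ∎

PROOF OF THEOREMS 1–3. A face of dimension $i$ is determined by $i+1$ vertices. Hence the polytope of Lemma 1 has $O(N^r)$ faces of dimension at most $r-1$, and $O(N^{r-1})$ faces of dimension less than $r-1$. The other upper bounds in Theorems 1 and 3 follow from Theorem 5 with $d=n+1$.

Theorem 4 with $t=r$ bounds the number of $(r-1)$-faces by a constant times $N$ to the power

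$$\frac{r(r-1)+n+2-r}{r+1}=r-\frac{3r-n-2}{r+1}.$$

This exponent exceeds $r-1$, because $n+2\ge2r$. The upper bound in Theorem 2 follows.

It remains to prove the lower bound $N^e$, for which we adapt the join of polygons. Let $\Gamma\subset R^3$ be the cone over an $m$-gon, where $m=\lfloor(N-n-2)/e\rfloor$, and put

$$C=\Gamma^e\times R_+^{\,n+2-3e}.$$

This is a pointed full-dimensional cone in $R^{n+2}$, with at most $N$ extreme rays and at most $N$ facets. In the first factor choose a generator $a$ of an extreme ray and a facet functional $\lambda\ge0$ with $\lambda(a)=0$. Take coordinates in which $\lambda$ is the first coordinate and $a$ is the last basis vector. Then $C\cap\{\lambda=1\}$ is the epigraph of a proper polyhedral convex function $f$ on $R^n$. Both $\operatorname{epi}f$ and $\operatorname{epi}f^*$ are defined by at most $N$ inequalities.

Since $e\le k+1\le n+2-e$, we can form a $(k+1)$-dimensional face of $C$ by choosing a ray or a two-dimensional face in each copy of $\Gamma$, together with a suitable face of the orthant. At least $(m-2)m^{e-1}$ such faces neither contain $a$ nor lie in $\ker\lambda$. Each gives a $k$-dimensional face $G$ of $\operatorname{epi}f$ whose affine hull contains no vertical line.

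Let $L_G\subset R^n$ be the direction space of the projection of $G$. The conjugate face of the dual cone has dimension $l+1$ and is not orthogonal to $a$. Hence the subdifferential of $f$ along the relative interior of $G$ has dimension $l$, and its direction space is $L_G^\perp$.

After a generic linear change of coordinates in $R^n$, every $L_G$ is complementary to $\{0\}\times R^l$. Then $L_G^\perp$ is complementary to $R^k\times\{0\}$, and so $A_G\times B_G$ has nonempty interior. The function

$$K(x,v)=\sup_w\{\langle v,w\rangle-f(x,w)\}$$

is a partial conjugate of the purely convex function $f$, and it is given on $A_G\times B_G$ by (2). The polynomial in (2) determines $\operatorname{aff}G$, hence $G$. Thus $K$ agrees with at least $(m-2)m^{e-1}$ different polynomials on nonempty open sets, and it has at least that many pieces. ∎

For Theorems 4 and 5 we need four more lemmas. Let $(\xi_v)_{v\in S}$ be a finite family of points. Two subsets of $S$ *cross* if they are disjoint and the convex hulls of the corresponding points meet. For a family $\mathcal E$ of $t$-element sets, $\partial\mathcal E$ denotes the family of their $(t-1)$-element subsets.

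LEMMA 2 (ADIPRASITO [1]). *Let $t\ge1$, let the points $\xi_v$ lie in $R^{2t-2}$, and let $\mathcal E$ be a family of $t$-subsets of $S$, no two of which cross. Then $|\mathcal E|\le(t+1)|\partial\mathcal E|$.*

PROOF. Say that two cones *meet* if they share a nonzero vector. Append a coordinate $1$ to each point, and perturb the resulting vectors $\xi_v\in R^{2t-1}$ into linear general position. For a small perturbation, the cones spanned by disjoint members of $\mathcal E$ still do not meet.

Let $\mathbb F$ be a field of characteristic two. Call vectors $x_v\in\mathbb F^{2t}$, $v\in S$, *free* if for every $v$ and every $b\in\mathbb F^{2t}$ there is a derivation $\delta$ of $\mathbb F$ with $\delta x_v=b$ and $\delta x_u=0$ for $u\ne v$. Derivations act coordinatewise. Write $x_\sigma=\bigwedge_{v\in\sigma}x_v$; in characteristic two the order is immaterial. We prove the following by induction on $t$.

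*Claim.* Let $\xi_v\in R^{2t-1}$ be in linear general position, and let $x_v\in\mathbb F^{2t}$ be free. Let scalars $\omega_\sigma\in\mathbb F$, indexed by the $t$-subsets of $S$ and not all zero, be such that $y_\sigma=\omega_\sigma x_\sigma$ satisfies

$$\sum_{\sigma\supset\rho}y_\sigma=0\quad\text{for every }(t-1)\text{-set }\rho.\tag{3}$$

Then $Q=\sum y_\sigma\wedge y_\tau$ is nonzero, the sum being over unordered pairs of disjoint sets whose cones meet.

The claim implies the lemma. Indeed, take the coordinates of the $x_v$ to be independent indeterminates over $\mathbb F_2$, and seek $\omega$ supported on $\mathcal E$. For each $\rho\in\partial\mathcal E$, the left side of (3) lies in the $(t+1)$-dimensional space $x_\rho\wedge\mathbb F^{2t}$. If $|\mathcal E|>(t+1)|\partial\mathcal E|$, there is a nonzero solution, and every term of its $Q$ vanishes.

To prove the claim, choose $v$ in a set $\sigma$ with $\omega_\sigma\ne0$. Freeness gives $x_v\neq0$. Choose a standard basis vector $b$ independent of $x_v$, and let $\delta$ be a corresponding derivation. Then

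$$\delta Q=\sum\delta y_\sigma\wedge y_\tau,\tag{4}$$

where the sum is over *ordered* pairs of disjoint sets whose cones meet.

Suppose $t=1$. The $\xi_u$ are nonzero reals, and two cones meet when the signs agree. By (3), the sums of the $y_u$ over the two sign classes are equal. Hence the sum of $\delta y_u\wedge y_{u'}$ over all ordered pairs of like sign, including those with $u=u'$, is zero. It follows that

$$\delta Q=\sum_u\delta y_u\wedge y_u=\omega_v^2\,b\wedge x_v\ne0.$$

Now suppose $t\ge2$. Choose $\zeta$ so that it and the $\xi_u$ are in general position. For $u\ne v$, let $\bar\xi_u$ be the image of $\xi_u$ in $R^{2t-1}/\operatorname{span}(\xi_v,\zeta)$. These images are again in general position. Define a second configuration by $\xi'_v=\xi_v+\eta\zeta$ and $\xi'_u=\xi_u$ for $u\ne v$, with $\eta>0$ small. Let $\chi(\sigma,\tau)$ be $1$ if the cones of $\xi(\sigma)$ and $\xi'(\tau)$ meet, and $0$ otherwise. Among disjoint pairs, $\chi$ selects exactly those in (4).

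If $\sigma\cap\tau=\{v\}$, write $\zeta=\sum_{u\in\sigma\cup\tau}c_u\xi_u$. All the $c_u$ are nonzero, and the only linear relation among the generators of the two cones is

$$\xi'_v=(1+\eta c_v)\xi_v+\eta\sum_{u\ne v}c_u\xi_u.$$

So $\chi(\sigma,\tau)=1$ exactly when $c_u$ is positive on $\sigma\setminus v$ and negative on $\tau\setminus v$. Therefore $\chi(\sigma,\tau)+\chi(\tau,\sigma)$ is $1$ if the cones of $\bar\xi(\sigma\setminus v)$ and $\bar\xi(\tau\setminus v)$ meet, and is $0$ otherwise. A further small perturbation of $\xi'$ puts the two configurations jointly in general position without changing $\chi$ on pairs with $\sigma\cap\tau\subset\{v\}$.

By (3), both $y$ and $\delta y$ are $(t-1)$-cycles with coefficients in a vector space over $\mathbb F_2$. Two mod $2$ cycles of dimension $t-1$ in general position on the sphere $S^{2t-2}$ have an even number of intersections. By bilinearity,

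$$\sum_{\sigma,\tau}\chi(\sigma,\tau)\,\delta y_\sigma\wedge y_\tau=0.\tag{5}$$

A term vanishes if $\sigma$ and $\tau$ share an element other than $v$. If $\sigma\cap\tau=\{v\}$, then

$$\delta y_\sigma\wedge y_\tau=\omega_\sigma\omega_\tau\,b\wedge x_v\wedge x_{\sigma\setminus v}\wedge x_{\tau\setminus v},$$

which is symmetric in $\sigma$ and $\tau$. Comparing (4) and (5) gives

$$\delta Q=b\wedge x_v\wedge\sum\omega_{\rho\cup v}\,\omega_{\rho'\cup v}\,x_\rho\wedge x_{\rho'}.\tag{6}$$

Here the sum is over unordered pairs of disjoint $(t-1)$-subsets of $S\setminus v$ whose $\bar\xi$-cones meet.

Choose a linear map $T:\mathbb F^{2t}\to\mathbb F^{2t-2}$ with kernel $\operatorname{span}(b,x_v)$ and with entries in the subfield generated by the coordinates of $x_v$. The vectors $Tx_u$, $u\ne v$, are free. Together with the scalars $\omega_{\rho\cup v}$, which are not all zero, they satisfy (3) for $t-1$; this follows from the equations (3) indexed by sets containing $v$. By induction, the sum in (6) has nonzero image under $\bigwedge T$. Hence $\delta Q\ne0$, and so $Q\ne0$. ∎

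LEMMA 3. *Let $(\sigma_i)_{i\in I}$ be a nonempty finite family of $t$-subsets of $S$, the points again lying in $R^{2t-2}$. Suppose that no set occurs more than $|I|/B$ times, and that the $\sigma_i$ have at most $A$ distinct $(t-1)$-subsets in all. If $B\ge2(t+1)A$, then the number of pairs $(i,j)$ for which $\sigma_i$ and $\sigma_j$ cross is*

$$\gtrsim |I|^2B^{t-1}/A^t.$$

PROOF. By Lemma 2, any family $\mathcal E$ has at least $|\mathcal E|-(t+1)|\partial\mathcal E|$ crossing pairs, since one member of each pair can be deleted.

Let $w(\sigma)\le1$ be $B/|I|$ times the multiplicity of $\sigma$, so that $\sum w(\sigma)=B$. Independently retain each distinct set $\sigma$ with probability $w(\sigma)$, and each element of $S$ with probability $\theta=2(t+1)A/B$. Let $\mathcal E$ consist of the retained sets all of whose elements are retained. Taking expectations gives

$$\theta^{2t}\sum_{\{\sigma,\tau\}\text{ crossing}}w(\sigma)w(\tau)\ \ge\ \theta^tB-(t+1)\theta^{t-1}A=\tfrac12\theta^tB.$$

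Now multiply by $|I|^2B^{-2}\theta^{-2t}$. ∎

From here on, $P\subset R^d$ is a $d$-polytope and $D=d+1$. A set of vertices *generates* the smallest face containing it. Faces that are not simplices are handled by a familiar device for closure operators. Give the $i$th vertex weight $2^i$, and let $\sigma(F)$ be the set of least weight generating the face $F$. Dually, give the $i$th facet weight $2^i$, and let $\tau(F)$ be the set of facets of least weight with intersection $F$. Polarity interchanges the two constructions.

LEMMA 4. (i) *We have $|\sigma(F)|\le\dim F+1$, and every subset of $\sigma(F)$ is $\sigma(F')$ for some face $F'\subset F$. Dually, $|\tau(F)|\le d-\dim F$, and every subset of $\tau(F)$ is $\tau(F')$ for some face $F'\supset F$.*

(ii) *Let $\Sigma$ be a family of vertex sets of a polytope, closed under taking subsets, whose distinct members generate distinct faces. Then disjoint members of $\Sigma$ have disjoint convex hulls.*

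PROOF. (i) The bound on $|\sigma(F)|$ follows from Carathéodory's theorem, applied to the barycenter of $\sigma(F)$. Suppose $\rho\subset\sigma(F)$ generates $F'$ and $\rho\ne\sigma(F')$. Then $(\sigma(F)\setminus\rho)\cup\sigma(F')$ generates $F$ and has smaller weight, which is impossible. The dual statements follow by polarity.

(ii) A common point would be a convex combination, with positive coefficients, of a nonempty subset of each member. These two different subsets would both generate the smallest face containing the point. ∎

For a nonempty family $\mathcal G$ of nonempty proper faces, let $a_j(\mathcal G)$ be the number of sets of *at most* $j$ vertices contained in $\sigma(F)$ for some $F\in\mathcal G$. Define $b_j(\mathcal G)$ in the same way from the sets $\tau(F)$.

For $1\le t\le d$, fix a linear map $\pi:R^d\to R^{2t-2}$ that is injective on the affine hull of every set of at most $2t-1$ vertices. A generic map will do. Call $(F,F')$ a *$t$-crossing pair* if some $t$-subset of $\sigma(F)$ crosses some $t$-subset of $\sigma(F')$ after projection by $\pi$.

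LEMMA 5. *The number of $t$-crossing pairs in $\mathcal G\times\mathcal G$ is*

$$\lesssim\sum_{j=0}^{D-t}b_j(\mathcal G)\,b_{D-t-j}(\mathcal G).$$

PROOF. We may assume that there is such a pair $(F,F')$. Let $\rho,\rho'$ be the crossing subsets. By Lemma 4 their convex hulls in $R^d$ are disjoint, so $\pi$ is not injective on $\operatorname{aff}(\rho\cup\rho')$. By the choice of $\pi$, these $2t$ vertices are affinely independent, as are any $2t-1$ of their images. The two projected simplices therefore meet transversally in their relative interiors. In particular,

$$0\in\operatorname{int}(\pi F-\pi F').$$

Put $\Lambda(x,x')=\pi x-\pi x'$. Choose $z$ near $0$ so that it lies in the interior of $\Lambda(F\times F')$ for every $t$-crossing pair, and is not on the boundary of $\Lambda(F\times F')$ for any pair of faces. This is possible because finitely many such boundaries form a nowhere dense set.

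Every face of $P\times P$ that meets the flat $\Lambda^{-1}(z)$ now meets it transversally and in a relative interior point. Consequently

$$P'=(P\times P)\cap\Lambda^{-1}(z)$$

is a polytope of dimension $2d-(2t-2)=2(D-t)$. Its nonempty faces correspond bijectively, with the same codimensions, to the faces of $P\times P$ that meet the flat.

Regard the facets of $P\times P$ as two disjoint copies of the facets of $P$. Let $\Sigma$ consist of all subsets of the sets $\tau(F)\sqcup\tau(F')$, where $(F,F')$ ranges over the $t$-crossing pairs in $\mathcal G\times\mathcal G$. It suffices to bound $|\Sigma|$.

By Lemma 4(i), each member of $\Sigma$ has the form $\tau(F_1)\sqcup\tau(F_1')$ with $F_1\supset F$ and $F_1'\supset F'$. It is thus a set of facets of $P'$ whose intersection is the nonempty face $(F_1\times F_1')\cap\Lambda^{-1}(z)$. Distinct members give distinct faces. View the members as vertex sets of a polar of $P'$ in $R^{2(D-t)}$. By Lemma 4(ii), no two of them cross.

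Let $\Sigma_u$ be the family of members with $u$ elements. For $u>D-t$ we have $2u-2\ge2(D-t)$, so Lemma 2 gives

$$|\Sigma_u|\le(u+1)|\Sigma_{u-1}|.$$

No member has more than $2d$ elements. Hence $|\Sigma|\lesssim\sum_{u\le D-t}|\Sigma_u|$, and this is at most the asserted sum. ∎

PROOF OF THEOREM 4. By Lemma 4(i), $\varphi\lesssim q^{D-t}$. The assertion is therefore immediate if $\varphi\lesssim p^{t-1}$, and we may assume that $\varphi/p^{t-1}$ exceeds a large constant. Then the family $\mathcal G$ of $(t-1)$-faces with $|\sigma(F)|=t$ has at least $\varphi/2$ members. Apply Lemma 3 to their sets $\sigma(F)$, with $B=|\mathcal G|$ and $A=p^{t-1}$. Since $b_j(\mathcal G)\lesssim q^j$, comparison with Lemma 5 gives

$$\varphi^{\,t+1}/p^{\,t(t-1)}\lesssim q^{D-t}.\qquad ∎$$

In that proof the numbers $a_j$ and $b_j$ were estimated trivially. Theorem 5 comes from playing them against one another. If $a_j$ grows quickly, Lemma 3 produces many crossing pairs, and Lemma 5 then forces $b_j$ to be large already for small $j$. The same holds with the roles reversed.

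PROOF OF THEOREM 5. Put $N=\sqrt{pq}$. Consider any sequence of $d$-polytopes with $N\to\infty$ and with $N^{h+o(1)}$ faces, where $h>0$. The number of faces is polynomially bounded in $N$, so by passing to subsequences it suffices to show that $h\le\gamma D$, and that $h\le4$ when $D=12$.

*Step 1: a stable family of faces.* Put $L=\exp\sqrt{\ln N}$. Start with the family $\mathcal G$ of all nonempty proper faces. As long as it is possible, replace $\mathcal G$ by a subfamily of at least half its size for which one of the numbers $a_j,b_j$, $0\le j\le D$, is smaller by a factor of at least $L$.

The product of these numbers is initially $N^{O(1)}$, and it stays at least $1$. The process therefore stops after $O(\sqrt{\ln N})$ steps, with $|\mathcal G|=N^{h+o(1)}$. Write $a_j,b_j$ for the final numbers, and pass to a subsequence along which

$$\log_Na_j\to\alpha_j,\qquad\log_Nb_j\to\beta_j.$$

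Both sequences are nondecreasing in $j$, and

$$\alpha_0=\beta_0=0,\quad \alpha_d=\alpha_D=\beta_d=\beta_D=h,\quad \alpha_j\le j\alpha_1,\quad\beta_j\le j\beta_1,\quad\alpha_1+\beta_1\le2.\tag{7}$$

*Step 2: the two estimates compared.* We show that whenever $\alpha_t>\alpha_{t-1}$,

$$2h\le t\alpha_{t-1}-(t-1)\alpha_t+\max_{0\le j\le D-t}(\beta_j+\beta_{D-t-j}).\tag{8}$$

Here $t\le d$, by (7). Call a $t$-set *heavy* if it lies in $\sigma(F)$ for more than $2^{d+1}L|\mathcal G|/a_t$ faces $F\in\mathcal G$, and *light* otherwise. Each $\sigma(F)$ has at most $2^d$ subsets, so there are at most $a_t/(2L)$ heavy sets. Also $a_{t-1}\le a_t/(2L)$ for large $N$.

It follows that the faces $F\in\mathcal G$ for which $\sigma(F)$ has no light $t$-subset account for at most $a_t/L$ of the sets counted by $a_t$. By the stopping rule, they form less than half of $\mathcal G$. Choose a light $t$-subset of $\sigma(F)$ for each of the other faces. For large $N$, Lemma 3 applies to these sets with

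$$B=a_t/(2^{d+2}L),\qquad A=a_{t-1}.$$

Together with Lemma 5, it gives

$$|\mathcal G|^2\,\frac{(a_t/L)^{t-1}}{a_{t-1}^{\,t}}\lesssim\sum_{j=0}^{D-t}b_jb_{D-t-j}.$$

Taking logarithms proves (8). Step 1 was symmetric under polarity, so (8) also holds with $\alpha$ and $\beta$ interchanged.

*Step 3: concave majorants.* Let $\hat\alpha$ and $\hat\beta$ be the least concave majorants of the two sequences on $[0,D]$. They are nondecreasing and piecewise linear with integer breakpoints, and they rise from $0$ to $h$. We claim that

$$2h\le t\hat\alpha(t-1)-(t-1)\hat\alpha(t)+2\hat\beta\Big(\frac{D-t}2\Big)\tag{9}$$

for every integer $t$ with $1\le t\le(D+1)/2$. The first two terms on the right give the value at $0$ of the affine function that agrees with $\hat\alpha$ on $[t-1,t]$.

Suppose this affine function has positive slope. Let $t'\ge t$ be the last point at which it agrees with $\hat\alpha$. Then

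$$\alpha_{t'}=\hat\alpha(t')>\hat\alpha(t'-1)\ge\alpha_{t'-1}.$$

So (8) applies at $t'$. It implies (9), because $\hat\beta$ is concave and nondecreasing.

Suppose instead that the slope is zero. Then the value at $0$ is $h$. Since $h>0$, (7) gives $\alpha_1>0$, and (8) with $t=1$ gives $\hat\beta((D-1)/2)=h$. By concavity,

$$2\hat\beta\Big(\frac{D-t}2\Big)\ge2h\,\frac{D-t}{D-1}\ge h.$$

Thus (9) holds in this case too.

Put $g=(\hat\alpha+\hat\beta)/2$. This function is concave and nondecreasing, and (7) gives $g(x)\le\min\{x,h\}$. Averaging (9) with its polar counterpart, we obtain

$$2h\le t\,g(t-1)-(t-1)\,g(t)+2g\Big(\frac{D-t}2\Big),\qquad 1\le t\le\frac{D+1}2.\tag{10}$$

*Step 4: conclusion.* For noninteger $x\in(0,D/2)$, inequality (10) with $t=\lceil x\rceil$ implies

$$2h\le g(x)-xg'(x)+2g\Big(\frac{D-x}2\Big).\tag{11}$$

Let $c=\gamma D$, and integrate (11) against the probability density $2c/x^2$ on $[2c/3,\,c]$. Since $(g/x)'=-(g-xg')/x^2$, the first two terms on the right contribute

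$$3g(2c/3)-2g(c).$$

The mean of $x$ is $2c\ln(3/2)$, which equals $D-2c$ by the definition of $\gamma$. The mean of $(D-x)/2$ is therefore $c$, and by Jensen's inequality the last term contributes at most $2g(c)$. Hence

$$2h\le3g(2c/3)\le2c,$$

that is, $h\le\gamma D$.

Finally, let $D=12$. Inequality (10) with $t=4$ and with $t=3$ reads

$$2h\le4g(3)-g(4),\qquad 2h\le3g(2)-2g(3)+g(4)+g(5).$$

Adding these and using $g(5)\le h$, we obtain $3h\le3g(2)+2g(3)\le12$. Thus $h\le4$. ∎
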